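# Short Proofs of Complexity Bounds in Projection-Free Non-convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth constrained minimization, Shen, Fang, Zhao, Huang and Qian (2019) show that the Linear-optimization Oracle (LO) complexity of reaching an approximate stationary point is $\Theta(L\Delta/\epsilon^2)$. The substantial half is the lower bound, whose proof imports a hard function of Carmon et al. and four of its properties. We prove this bound from scratch, using a squared distance on an $\ell_1$ ball and the pigeonhole principle. The proof allows arbitrary inputs to the LO, as the original statement does. A second short proof treats the setting of the original argument: first-order methods on a Euclidean ball of diameter $\Theta(\sqrt{\Delta/L})$. For completeness, the matching convergence theorem is also proved, by a known computation.

## 1 Introduction

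This paper concerns the problem

$$\min_{\mathbf x\in\mathcal C} f(\mathbf x),\tag{1}$$

where $f$ is $L$-smooth and possibly nonconvex, and $\mathcal C\subseteq\mathbb R^d$ is compact and convex with Euclidean diameter $D$. A point $\mathbf x$ is called $\epsilon$-stationary if

$$V_{\mathcal C}(\mathbf x;f):=\max_{\mathbf u\in\mathcal C}\langle\nabla f(\mathbf x),\mathbf x-\mathbf u\rangle\le\epsilon D.\tag{2}$$

A projection-free method builds its iterates from the answers of the *Linear-optimization Oracle (LO)*

$$L_{\mathcal C}(\mathbf c)\in\operatorname*{argmin}_{\mathbf u\in\mathcal C}\langle\mathbf c,\mathbf u\rangle.\tag{3}$$

Let $\Delta$ bound the initial suboptimality. Shen et al. (2019) give two theorems. Their Theorem 3.1 says that the Normalized Frank-Wolfe Update (NFWU) reaches (2) in expectation after $\mathcal O(L\Delta/\epsilon^2)$ LO queries, with any accurate enough gradient estimator. Their Theorem 5.1 says that deterministic projection-free algorithms need $\Omega(L\Delta/\epsilon^2)$ queries. The first is a descent computation. The second carries the difficulty, and it is the theorem we set out to simplify.

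Its proof starts from the chain function of Carmon et al. (2017), which is built from an exponential cutoff and a Gaussian integral, and quotes four estimates for it. The chain is then rotated, regularized and rescaled, and points near the boundary are analyzed separately from the others. Two questions arise:

(1) Does the theorem need a chain at all?

(2) If the original feasible set is kept, how much of the construction is needed?

Our contributions answer these questions.

**[C1]** We prove the lower bound as stated, with no restriction on the LO inputs, by counting (Theorem 4.1). The objective is $\frac L2\|\mathbf x-\mathbf a\|^2$. The proof has no chain, rotation, simulation of the algorithm or case distinction.

**[C2]** We also prove it for first-order methods on a Euclidean ball of diameter $\Theta(\sqrt{\Delta/L})$ (Theorem 4.2). The gradient of the hard function involves only one matrix and a clipping map, so each required estimate takes a line or two.

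Section 3 gives a proof of the convergence theorem that is shorter than the original and has a better constant. That argument is essentially due to Reddi et al. (2016), and we claim no improvement on theirs.

## 2 Related Work and Preliminaries

### 2.1 Lower Bounds for Projection-free Methods

Jaggi (2013) and Lan (2013) minimize a squared norm over a simplex and use the sparsity of convex combinations of few vertices. Lan allows arbitrary LO inputs. This is the closest precursor of Theorem 4.1, which departs from it in two ways:

- Started at a vertex, the simplex instance has $\Delta$ of order $LD^2$ and gives only $\Omega(\sqrt{L\Delta}/\epsilon)$ for (2). We place the minimizer much closer to the starting point.
- The algorithms of Shen et al. may apply arbitrary maps to the LO answers, so their iterates need not be sparse. We replace sparsity by a packing count, a standard device in information-based lower bounds.

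For convex problems, Grimmer and Liu (2026) and Pokutta (2026) prove LO lower bounds on the function error for general classes of methods. Pokutta hides an index set in the feasible region. We hide one in the objective and make the feasible region public.

### 2.2 Lower Bounds for Stationary Points

Chain functions go back to Nesterov (2004), and resisting oracles to Nemirovski and Yudin (1983). Theorem 4.2 keeps two ideas from Carmon et al. (2017): choosing the chain directions orthogonal to past queries, and inspecting the first small coordinate. The added quadratic term appears in Shen et al. (2019). Our part is the function (10) and the use of Lemma 2.1 in place of the boundary analysis.

Several other chains have appeared recently. Pan et al. (2026) smooth a minimum with a threshold, and Peng et al. (2026) use a pair of piecewise polynomial gates. Closest in form to (10), Zhang et al. (2026) subtract gated, bounded forcing terms from quadratic blocks. Function (10) needs no separate gate or threshold function.

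With constraints, Hamaguchi et al. (2026) prove $\Omega(\epsilon^{-2})$ bounds for the normal-cone residual. That criterion is more demanding than (2), so their bounds do not imply the ones here. Buzaglo and Kornowski (2026) bound from below the number of stochastic gradients needed for a small Frank-Wolfe gap.

### Assumptions and Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $[T]=\{1,\dots,T\}$, and $f^*=\min_{\mathcal C}f$. The indicator vector of $S\subseteq[d]$ is $\mathbf 1_S$.

(Smoothness) $\nabla f$ is $L$-Lipschitz. For a finite sum, this follows from the averaged smoothness assumption of Shen et al. by Jensen's inequality. As in their paper, the hard instances have a single component.

(Initial value) A hard instance is *admissible* if $f$ is $L$-smooth, $\mathbf 0\in\mathcal C$, and $f(\mathbf 0)-f^*\le\Delta$.

(Ties) Definition (3) leaves ties open. As in Lan (2013), the oracle of a polytope returns a minimizing vertex, selected by any rule.

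Both lower bounds use the following observation.

**Lemma 2.1.** *Let $\mathcal C=\{\mathbf u:\|\mathbf u\|_q\le R\}$ with $q\in\{1,2\}$, so that $D=2R$, and let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|_q$. If $\nabla f(\mathbf x)=\lambda(\mathbf x-\mathbf p)$ with $\lambda>0$ and $\|\mathbf p\|_q\le R/2$, then*

$$V_{\mathcal C}(\mathbf x;f)\ge\frac D4\|\nabla f(\mathbf x)\|_*.$$

*Proof.* If $\|\mathbf z\|_q\le R/2$, then $\mathbf u=\mathbf p-\mathbf z$ lies in $\mathcal C$, and

$$\langle\nabla f(\mathbf x),\mathbf x-\mathbf u\rangle=\lambda\|\mathbf x-\mathbf p\|^2+\langle\nabla f(\mathbf x),\mathbf z\rangle\ge\langle\nabla f(\mathbf x),\mathbf z\rangle.$$

Maximize over $\mathbf z$. □

## 3 Normalized Frank-Wolfe Update

Starting from $\mathbf x^0\in\mathcal C$, NFWU obtains an estimate $\mathbf g^t$ of $\nabla f(\mathbf x^t)$ and sets

$$\mathbf v^t=L_{\mathcal C}(\mathbf g^t),\qquad \mathbf x^{t+1}=\mathbf x^t+\frac\eta D(\mathbf v^t-\mathbf x^t).\tag{4}$$

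The update is a convex combination, so $\eta\le D$ is understood.

**Theorem 3.1** (Convergence in Expectation)**.** *Let $\eta=\epsilon/L$, and let $T\ge L\,\mathbb E[f(\mathbf x^1)-f^*]/\epsilon^2$ be a positive integer. Suppose that $\mathbb E\|\nabla f(\mathbf x^t)-\mathbf g^t\|^2\le\epsilon^2/4$ for all $t$. Then an independent uniform index $t_0\in[T]$ satisfies*

$$\mathbb E\,V_{\mathcal C}(\mathbf x^{t_0};f)\le2\epsilon D.\tag{5}$$

*Proof of Theorem 3.1.* For every $\mathbf u\in\mathcal C$,

$$\langle\nabla f(\mathbf x^t),\mathbf x^t-\mathbf u\rangle=\frac D\eta\langle\nabla f(\mathbf x^t),\mathbf x^t-\mathbf x^{t+1}\rangle+\langle\nabla f(\mathbf x^t)-\mathbf g^t,\mathbf v^t-\mathbf u\rangle+\langle\mathbf g^t,\mathbf v^t-\mathbf u\rangle.$$

By smoothness and $\|\mathbf x^{t+1}-\mathbf x^t\|\le\eta$, the first inner product on the right is at most $f(\mathbf x^t)-f(\mathbf x^{t+1})+L\eta^2/2$. The second is at most $D\|\nabla f(\mathbf x^t)-\mathbf g^t\|$, and the third is nonpositive. Maximizing over $\mathbf u$ and taking expectations gives

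$$\frac1D\,\mathbb E\,V_{\mathcal C}(\mathbf x^t;f)\le\frac L\epsilon\,\mathbb E[f(\mathbf x^t)-f(\mathbf x^{t+1})]+\frac\epsilon2+\frac\epsilon2.$$

Average over $t\in[T]$ and telescope. □

**Remark 3.1.** Shen et al. print the bound as $5\epsilon$. It should be read as $5\epsilon D$, in agreement with (2). Indeed, replacing $(f,\mathcal C,L)$ by $(sf(\cdot/s),s\mathcal C,L/s)$ preserves the hypotheses and multiplies $V_{\mathcal C}$ by $s$.

## 4 Lower Bound of LO Complexity

### 4.1 Arbitrary Inputs to the Oracle

We use the class of algorithms of Shen et al. (2019, equation (14)). If $\mathbf u_0,\mathbf u_1,\dots$ are the LO answers, the iterates are

$$\mathbf x_k=\mathcal A_k(\mathbf u_0,\dots,\mathbf u_{k-1}).\tag{6}$$

The deterministic maps $\mathcal A_k$ belong to the algorithm and are fixed before $f$ is chosen. They may depend on $d,\mathcal C,L,\Delta$ and $\epsilon$. The LO inputs are unrestricted, and may even be computed from a full description of $f$. The next statement is their Theorem 5.1 with an explicit constant.

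**Theorem 4.1.** *Let $L,\Delta,\epsilon>0$ and $T=\lfloor L\Delta/(50\epsilon^2)\rfloor\ge1$. For every algorithm of the form (6), some admissible instance has $V_{\mathcal C}(\mathbf x_k;f)>\epsilon D$ for all $k<T$. Hence reaching (2) takes $\Omega(L\Delta/\epsilon^2)$ LO queries.*

The idea is that an $\epsilon$-stationary point must identify $T$ hidden coordinates, whereas an LO answer names only one coordinate and a sign. Each hidden coordinate uses $\mathcal O(\epsilon^2/L)$ of the budget $\Delta$.

*Proof of Theorem 4.1.* Put $h=10\epsilon/L$. For $S\subseteq[d]$ with $|S|=T$, consider

$$f_S(\mathbf x)=\frac L2\|\mathbf x-h\mathbf 1_S\|^2,\qquad\mathcal C=\{\mathbf x\in\mathbb R^d:\|\mathbf x\|_1\le2Th\}.\tag{7}$$

This instance is admissible, since $f_S\ge0$ and $f_S(\mathbf 0)=50T\epsilon^2/L\le\Delta$.

Suppose that $\mathbf x$ satisfies (2) for $f_S$. Lemma 2.1 with $\mathbf p=h\mathbf 1_S$ gives $\|\mathbf x-h\mathbf 1_S\|_\infty\le4\epsilon/L<h/2$, and therefore

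$$S=\{i:[\mathbf x]_i>h/2\}.\tag{8}$$

Thus each point is $\epsilon$-stationary for at most one $S$.

The set $\mathcal C$ has $2d$ vertices. By (6), whatever the LO inputs are, the iterates with $k<T$ lie in a fixed set of at most $N=\sum_{k<T}(2d)^k$ points. As a polynomial in $d$, $N$ has degree $T-1$, while the number $\binom dT$ of sets $S$ has degree $T$. For large $d$ there is therefore an $S$ for which none of these points is $\epsilon$-stationary. □

**Remark 4.1** (Extensions)**.** The same count gives three further statements.

- *Line searches.* Allow $\mathbf x_k$ to differ from (6) by any vector in the span of $\mathbf u_0,\dots,\mathbf u_{k-1}$, chosen with knowledge of $f$. This changes at most $k$ coordinates, so each answer sequence yields at most $2^k$ sets (8). The proof applies with $4d$ in place of $2d$.
- *Randomization.* If the maps $\mathcal A_k$ are random, each realization succeeds on at most $N$ sets. By averaging, some $S$ has success probability at most $N/\binom dT$, which tends to zero as $d\to\infty$.
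- *Dimension.* For $d=2T^2$ we have $\binom dT\ge(d/T)^T=(2d)^{T/2}$, so $\lfloor T/2\rfloor$ queries are already necessary.

### 4.2 First-order Methods on the Euclidean Ball

The theorem of Shen et al. leaves $\mathcal C$ and $D$ free, so its proof is now complete. However, instance (7) has $D=\Theta(\Delta/\epsilon)$, while their proof uses a Euclidean ball with $D=\Theta(\sqrt{\Delta/L})$. We now recover this feature by a separate argument.

On a Euclidean ball, the LO inputs have to be restricted. For $d\ge2$, a minimizer of $f$ is the midpoint of two boundary points, and each boundary point $\mathbf u$ equals $L_{\mathcal C}(-\mathbf u)$. Two unrestricted queries and the map $\mathcal A_2=(\mathbf u_0+\mathbf u_1)/2$ would therefore solve the problem. The original argument is thus to be read as one about first-order methods, whose $k$-th LO input is determined by the values and gradients at $\mathbf x_0,\dots,\mathbf x_k$.

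For any fixed tie rule, such a method has the form

$$\mathbf x_k=\mathcal B_k\big(f(\mathbf x_0),\nabla f(\mathbf x_0),\dots,f(\mathbf x_{k-1}),\nabla f(\mathbf x_{k-1})\big),\tag{9}$$

with deterministic maps $\mathcal B_k$ that may depend on $\mathcal C$. We treat this whole class.

**Theorem 4.2.** *Let $L,\Delta,\epsilon>0$ and $T=\lfloor L\Delta/(1000\epsilon^2)\rfloor\ge1$. Let $\mathcal C\subset\mathbb R^{2T}$ be the Euclidean ball centered at $\mathbf 0$ with diameter $D=400\epsilon\sqrt T/L=\Theta(\sqrt{\Delta/L})$. For every algorithm of the form (9), some admissible instance on $\mathcal C$ has $V_{\mathcal C}(\mathbf x_k;f)>\epsilon D$ for all $k<T$.*

Here the fixed center $h\mathbf 1_S$ of (7) becomes a moving center $\mathbf p(\mathbf x)$. It stays in the inner half of the ball, and it keeps a distance $h$ from $\mathbf x$ until all $T$ hidden directions have been found.

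*Proof of Theorem 4.2.* Put $h=25\epsilon/L$, so that the radius is $R=8h\sqrt T$. Define the clipping map and its primitive by

$$\sigma(s)=\min\{\max\{s,0\},2h\},\qquad\rho(s)=\int_0^s\sigma(r)\,dr.$$

For orthonormal $\mathbf w_1,\dots,\mathbf w_T$, write $y_0=h$ and $y_i=\langle\mathbf w_i,\mathbf x\rangle$, and let

$$f(\mathbf x)=\frac L5\Big(\frac12\|\mathbf x\|^2-\sum_{i=1}^T\rho(y_{i-1}+y_i)\Big).\tag{10}$$

The matrix $\mathbf B=[\mathbf w_1,\dots,\mathbf w_T]+[\mathbf 0,\mathbf w_1,\dots,\mathbf w_{T-1}]$ has norm at most $2$. With $\sigma$ acting on each coordinate,

$$\nabla f(\mathbf x)=\frac L5\big(\mathbf x-\mathbf p(\mathbf x)\big),\qquad\mathbf p(\mathbf x)=\mathbf B\,\sigma(\mathbf B^\top\mathbf x+h\mathbf e_1).$$

*Admissibility.* The map $\mathbf p$ is $4$-Lipschitz, so $f$ is $L$-smooth. Also $\|\mathbf p\|\le4h\sqrt T=R/2$ everywhere, which gives

$$f(\mathbf 0)-f(\mathbf x)\le\frac L5\Big(4h\sqrt T\,\|\mathbf x\|-\frac12\|\mathbf x\|^2\Big)\le\frac{8Lh^2T}5=\frac{1000\,T\epsilon^2}L\le\Delta.$$

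*Large gap when $y_T=0$.* Let $j$ be the first index with $y_j<h$, so that $y_{j-1}\ge h$. The map $\sigma$ is nonnegative and nondecreasing, and $\sigma(s)\ge s$ for $s\le2h$. Hence

$$\langle\mathbf w_j,\mathbf p(\mathbf x)\rangle\ge\sigma(y_{j-1}+y_j)\ge\sigma(h+y_j)\ge h+y_j.$$

It follows that $\|\mathbf p(\mathbf x)-\mathbf x\|\ge h$, that is, $\|\nabla f(\mathbf x)\|\ge5\epsilon$. Lemma 2.1 gives $V_{\mathcal C}(\mathbf x;f)\ge\frac54\epsilon D$.

*Choice of directions.* For $k=0,\dots,T-1$, once $\mathbf x_k$ is produced, choose a unit vector $\mathbf w_{k+1}$ orthogonal to the $2k+1<2T$ vectors $\mathbf x_0,\dots,\mathbf x_k,\mathbf w_1,\dots,\mathbf w_k$. Report the value and gradient of (10) at $\mathbf x_k$ with the sum cut off after $i=k+1$.

When all directions have been chosen, $y_i=0$ at $\mathbf x_k$ for every $i>k$. Each omitted term therefore has argument $0$. Since $\rho(0)=\rho'(0)=0$, the reports were correct for $f$, and $\mathbf x_0,\dots,\mathbf x_{T-1}$ are the algorithm's iterates on $f$. All of them have $y_T=0$. □

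## Conclusion

The LO lower bound of Shen et al. follows from one inequality for the Frank-Wolfe gap and a count of vertex sequences. As stated, it does not require a nonconvex objective. For first-order methods on a ball of diameter $\Theta(\sqrt{\Delta/L})$, the same inequality and a clipped linear map suffice. Neither proof relies on an outside lemma.
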